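# Equal Blocks Are the Worst Partition: Bias Cancellation Across Workers in Distributed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

*An effective sample size, its optimality among all aggregation rules, and exact laws for random partitions*

## Abstract

Each of $K$ workers fits a fixed-dimensional likelihood once and uploads only its maximum likelihood estimate. We ask how the best attainable accuracy depends on the way the $N$ observations were partitioned. The answer is an effective sample size $N_{\rm eff}$, computed from the block sizes alone. A weighted average attains error $N_{\rm eff}^{-1/2}$, and no model-free rule, linear or not, improves this rate. First-order equivalence to the centralized estimator is possible exactly when $N_{\rm eff}/N\to1$. For likelihoods with bias expansions of every order and any $K\le N^{1-\varepsilon}$, three natural partitions behave differently. Equal blocks give error $N^{-1/2}+K/N$, the worst possible order. Assigning observations to workers at random gives error $O(N^{-1/3})$. Cutting the sample at uniformly random points gives full efficiency. For Dirichlet block sizes the optimal variance inflation is a binomial coefficient. The lower bounds rest on correctly specified likelihoods whose estimators are Gaussian, to any prescribed order, with any prescribed small polynomial bias.

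**Keywords:** distributed estimation, maximum likelihood, unequal blocks, Richardson extrapolation, minimax lower bound

## 1. Introduction

An average of $K$ maximum likelihood estimators (MLEs), each fitted to $m=N/K$ observations, inherits their $O(1/m)$ bias. In general it matches the centralized MLE $\widehat\theta_N$ only for $K=o(N^{1/2})$. Boucher (2026) extends this range to $K=o(N^{1-1/(2^{q+1}r)})$. His workers refit the model at $r$ sample sizes and extrapolate, after which the coordinator runs $q$ Newton rounds. Unequal blocks enter that analysis as a complication, handled by weighting each worker by its size.

Unequal blocks, however, already evaluate the bias at several sample sizes. This suggests a question: *if each worker fits once and uploads its plain MLE, how much is the partition itself worth?* For block sizes $m_1,\dots,m_K$ and a bias expansion of order $r$, the answer is

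$$N_{\rm eff}=\min_{\beta\in\mathbb R^{r-1}}\Big\{\sum_{k=1}^K m_k\Big(1+\frac{\beta_1}{m_k}+\dots+\frac{\beta_{r-1}}{m_k^{r-1}}\Big)^2+\|\beta\|^2\Big\}.\tag{1}$$

**Contributions.**

1. *Matching bounds for general partitions* (Theorems 1 and 2). The minimax rate is $N_{\rm eff}^{-1/2}$, and efficient aggregation is possible if and only if $N_{\rm eff}/N\to1$. When the penalty in (1) is negligible at the minimum, $N_{\rm eff}/N$ is the exact minimax efficiency.

2. *Likelihoods with prescribed bias* (Theorem 3). For each small polynomial $b$ there is a correctly specified model with true parameter $b(0)$ whose MLE on $n$ observations is nearly $\mathcal N(b(1/n),1/n)$ in total variation. One model serves all $n$, so the shape of the distribution of the uploads need not reveal their bias.

3. *Laws for particular partitions* (Theorem 4). Uniformly random cuts reach the order-$r$ jackknife frontier $K=o(N^{1-1/(2r)})$ with no refitting. So does an equal partition supplemented by $o(K)$ small blocks. Under random assignment $N_{\rm eff}\gtrsim N^{2/3}$, and one Newton round restores efficiency.

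**Table 1.** Optimal accuracy from plain local MLEs, with $m=N/K$ and $r\ge3$.

| Partition | $N_{\rm eff}$ | Error at $K=N^{4/5}$ |
|---|---|---|
| Equal blocks | $\asymp\min(N,m^2)$ | $N^{-1/5}$ |
| Random assignment | $\asymp\min_{0\le i<r}(Nm^{-i}+m^{2i})$ | $N^{-2/5}$ |
| Uniformly random cuts | $\sim N$ | $N^{-1/2}$, efficient |

**What is not claimed.** Regressing estimates on inverse sample size is an old idea. Our lower bounds concern a coordinator that sees only local MLEs and block sizes. They do not apply to other messages, or to a coordinator that can calculate the bias from a completely known model.

Section 2 reviews earlier work, and Sections 3 and 4 set up the estimator. Sections 5 to 7 state the results, and Section 8 gives their limits. The appendices contain the proofs.

## 2. Related literature and positioning

*One-shot averaging.* The $N^{1/2}$ restriction appears in Zhang et al. (2013) and Rosenblatt and Nadler (2016). Volgushev et al. (2019) prove it necessary for averaging in quantile regression. Zhu et al. (2021) obtain the same range for information-weighted averaging of blocks of comparable size, and Guerre and Wang (2026) study estimated weights. Liu and Ihler (2014) bound the second-order loss of arbitrary combinations of local MLEs when the model is known.

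*Local and global corrections.* Wider ranges have been obtained through additional local work (Zhang et al., 2013; Gu and Chen, 2023), additional communication (Huang and Huo, 2019; Yin, 2022), or both (Boucher, 2026).

*Extrapolation.* Strong et al. (1998) extrapolate entropy estimates in $1/n$, and meta-analysts use similar regressions against small-study effects (Moreno et al., 2009). Designs for polynomial extrapolation go back to Hoel and Levine (1964). Lemaire and Pagès (2017) extrapolate across independent Monte Carlo levels. In Gaussian linear problems, matching a linear estimator with a hardest one-dimensional subfamily is the method of Donoho (1994). Theorem 3 makes that method available for local MLEs. Its proof uses the normalizing series of Cornish and Fisher (1938) and a differential equation like the one defining the universal least favourable submodels of van der Laan and Gruber (2016).

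*Gap.* We know of no earlier characterization of attainable accuracy in terms of the block sizes, and no earlier statement of the random-partition laws of Section 7.

## 3. Environment, protocol and assumptions

The observations $X_1,\dots,X_N$ are i.i.d. The target $\theta_0\in\mathbb R^p$ is the true or pseudo-true parameter. Workers hold disjoint blocks chosen independently of the data. We allow $\sum_km_k\le N$, so that very small blocks may be left out. Worker $k$ uploads its MLE $\widehat\theta^{(k)}$.

Fix $p$, an integer $r\ge2$ and a constant $M$, and write $\widehat\theta_n$ for the MLE on $n$ observations. The first two assumptions are uniform versions of those of Boucher (2026).

**Assumption 1 (Stochastic expansion).** For $n\ge M$,
$$\widehat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\psi(X_i)+R_n,\qquad \mathbb E\|R_n\|^2\le Mn^{-2},$$
where $\mathbb E\psi=0$, $\mathbb E\|\psi\|^3\le M$ and $\Sigma:=\operatorname{Var}\psi\succeq M^{-1}I$.

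**Assumption 2 (Bias expansion).** For $n\ge M$,
$$\mathbb ER_n=\sum_{j=1}^{r-1}b_jn^{-j}+\rho_n,\qquad \|b_j\|\le M,\quad \|\rho_n\|\le Mn^{-r}.$$

**Assumption 3 (Block sizes).** $\sum_km_k^{1-2r}\to0$ as $N\to\infty$.

Assumption 3 forces $m_{\min}\to\infty$. For equal blocks it reads $K=o(N^{1-1/(2r)})$. If a likelihood satisfies Assumption 2 for every $r$, any $K\le N^{1-\varepsilon}$ is therefore covered. The exponential model is an example (Boucher, 2026, Theorem 2(i)).

Let $\mathcal M$ be the class of pairs of a likelihood and a data distribution that satisfy Assumptions 1 and 2. A *rule* $\delta_N$ is a possibly randomized measurable function of the uploads and sizes, the same for all members of $\mathcal M$. It is *efficient* if $\sqrt N(\delta_N-\widehat\theta_N)\to0$ in probability, uniformly over $\mathcal M$.

## 4. The cross-worker correction

From now on $\beta$ is the minimizer in (1), and $P(u)=1+\sum_{j=1}^{r-1}\beta_ju^j$. Define

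$$\widetilde\theta=\sum_kw_k\widehat\theta^{(k)},\qquad w_k=\frac{m_kP(1/m_k)}{N_{\rm eff}}.\tag{2}$$

This is the intercept of a size-weighted ridge regression of the uploads on $m_k^{-1},\dots,m_k^{-(r-1)}$. Computing the weights takes one linear solve of dimension $r-1$.

**Lemma 1 (Weights).** *The weights satisfy*
$$\sum_kw_k=1,\qquad \sum_k\frac{w_k}{m_k^j}=-\frac{\beta_j}{N_{\rm eff}}\quad(1\le j<r),\qquad \sum_k\frac{w_k^2}{m_k}=\frac{N_{\rm eff}-\|\beta\|^2}{N_{\rm eff}^2}.\tag{3}$$
*They attain the minimum in*
$$\frac1{N_{\rm eff}}=\min_{\sum_kw_k'=1}\Big\{\sum_k\frac{w_k'^2}{m_k}+\sum_{j=1}^{r-1}\Big(\sum_k\frac{w'_k}{m_k^j}\Big)^2\Big\}.\tag{4}$$

Putting all the weight on one block shows that $N_{\rm eff}\to\infty$. If all observations are used, the choice $w_k'=m_k/N$ gives
$$1/N_{\rm eff}\le 1/N+(r-1)K^2/N^2.\tag{5}$$
Equal blocks attain this order, which is the sense in which they are worst. In the other direction, minimizing (1) over $\beta_1$ alone gives
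$$N_{\rm eff}\le N-\frac{K^2}{1+\sum_k1/m_k}.\tag{6}$$

## 5. Main results: the effective sample size

**Theorem 1 (Attainment).** *Under Assumption 3, the following hold uniformly over $\mathcal M$.*

*(i) $\mathbb E\|\widetilde\theta-\theta_0\|^2=O(1/N_{\rm eff})$.*

*(ii) If $\|\beta\|^2=o(N_{\rm eff})$, then $\sqrt{N_{\rm eff}}\,\Sigma^{-1/2}(\widetilde\theta-\theta_0)\Rightarrow\mathcal N(0,I)$.*

*(iii) If $N_{\rm eff}/N\to1$, then $\widetilde\theta$ is efficient.*

**Theorem 2 (Optimality among all rules).** *There are $M_0$ and $h_0>0$, depending only on $(p,r)$, such that the following hold for $M\ge M_0$, under Assumption 3, for every sequence of rules $\delta_N$.*

*(i) $\liminf_N\sup_{\mathcal M}\mathbb P\big(\|\delta_N-\theta_0\|\ge h_0N_{\rm eff}^{-1/2}\big)\ge0.3$.*

*(ii) If $\|\beta\|^2=o(N_{\rm eff})$, then for every $t>0$, with $Z\sim\mathcal N(0,I_p)$,*
$$\liminf_N\sup_{\mathcal M}\mathbb E\min\big\{N_{\rm eff}\|\Sigma^{-1/2}(\delta_N-\theta_0)\|^2,t\big\}\ge\mathbb E\min\{\|Z\|^2,t\}.$$

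*(iii) If $\delta_N$ is efficient, then $N_{\rm eff}/N\to1$.*

*All three statements remain true when $\mathcal M$ is restricted to correctly specified models.*

*Proof sketch.* The two terms in (4) control the variance and squared bias of a weighted average, which gives Theorem 1. For Theorem 2, move the curve $n\mapsto\mathbb E\widehat\theta_n$ by $N_{\rm eff}^{-1/2}P(1/n)$. The target moves by $N_{\rm eff}^{-1/2}$. The penalty in (1) keeps the bias coefficients bounded. The sum in (1) bounds the evidence for the change, provided the uploads are Gaussian. The next section supplies models in which they are.

## 6. Likelihoods with prescribed bias and sharpness

A nonlinear rule could try to learn the bias from the skewness, or any other feature, of many uploads. The following result excludes this. For a polynomial $b$, let $\|b\|$ be the Euclidean norm of its coefficients.

**Theorem 3 (Prescribed bias).** *For each $r\ge2$ there are $\eta>0$ and $C<\infty$ with the following property. For every real polynomial $b$ of degree less than $r$ with $\|b\|\le\eta$, there is a smooth curved exponential family $\{f_b(\cdot;\theta):\theta\in[-1,1]\}$ whose MLE under $\theta_0=b(0)$ satisfies*
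$$d_{\rm TV}\Big(\mathcal L(\widehat\theta_n),\ \mathcal N\big(b(1/n),1/n\big)\Big)\le Cn^{1-2r}\qquad\text{for all }n.\tag{7}$$
*The Fisher information at $\theta_0$ is one, and Assumptions 1 and 2 hold with $\Sigma=1$ and $M=C$.*

The mechanism is visible at first order. Let $\bar\xi$ be the mean of $n$ standardized variables with third cumulant $\kappa_3$. Then $\bar\xi+b_1\bar\xi^2$ has bias $b_1/n$ and leading third cumulant $(\kappa_3+6b_1)/n^2$. The choice $\kappa_3=-6b_1$ removes the skewness and keeps the bias. The proof continues this to any order by letting the odd cumulants of an estimating function vary with $\theta$. It then rescales the estimating function into an exact score.

**Remark 1.** The coefficients of $b$ may be regarded as an observed covariate, with $f_b$ the conditional density of the response. Theorem 2 then applies to one known regression model with an unknown covariate distribution. The hard cases are those in which that distribution is a point mass.

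## 7. The value of an uneven partition

In this section $m=N/K$, $K\to\infty$ and $K=o(N^{1-1/(2r)})$. For random partitions, Theorems 1 and 2 apply conditionally on the sizes.

*Random assignment* sends each observation independently to a uniformly chosen worker.

*Random cuts* use i.i.d. positive variables $V_1,V_2,\dots$ with mean one and a continuous distribution. The sample is cut at the positions $\lfloor N(V_1+\dots+V_k)/(V_1+\dots+V_K)\rfloor$. Exponential $V$ gives uniformly random cut points, and Gamma $V$ gives Dirichlet proportions. We leave out blocks smaller than
$$n_*=\big(mK^{1/(2r-1)}\big)^{1/2}.$$
Since $n_*=o(m)$ and $Kn_*^{1-2r}\to0$, this discards $o(N)$ observations and ensures Assumption 3.

**Theorem 4 (Four partitions).**

*(a) Equal blocks. $N_{\rm eff}^{-1}=N^{-1}+\sum_{j=1}^{r-1}m^{-2j}$.*

*(b) Random assignment. Assumption 3 holds in probability, and with probability tending to one*
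$$N_{\rm eff}\asymp\min_{0\le i<r}\big(Nm^{-i}+m^{2i}\big)\ \ge\ N^{2/3}.\tag{8}$$

*(c) Random cuts. Almost surely, $N_{\rm eff}/N\to1$ if and only if $\mathbb E(1/V)=\infty$ or $K=o(N^{1/2})$. Suppose that $m^{2j}\ll N\ll m^{2j+2}$ for some $0\le j<r$. Then almost surely $\|\beta\|^2=o(N_{\rm eff})$ and*
$$\frac{N_{\rm eff}}N\to e_j:=\min_{\deg Q\le j,\ Q(0)=1}\mathbb E\big[V\,Q(1/V)^2\big]>0.\tag{9}$$
*If $V$ is Gamma with shape $a$, and $j_a$ is the largest integer strictly below $(a+1)/2$, then*
$$\frac1{e_j}=\binom a{\min(j,j_a)}.\tag{10}$$

*(d) A few small blocks. To $K\ge m$ blocks of size $m$, add $L\le K$ blocks of each of the sizes $n,2n,\dots,(r-1)n$, where $n=o(m)$ and $Ln^{1-2r}\to0$. With $N$ the new total, $N_{\rm eff}/N\to1$ if and only if $Lm/(Kn)\to\infty$.*

The rate in (b) is not monotone in $K$. The optimal error is $N^{-1/3}$ at $K=N^{2/3}$ and improves to $N^{-2/5}$ at $K=N^{4/5}$, because smaller blocks have larger relative fluctuations in size.

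The windows in (c) lie between consecutive jackknife frontiers $K=N^{1/2},N^{3/4},N^{5/6},\dots$. For $a=6$ the optimal variance is successively $1$, $6$, $15$ and $20$ times the centralized variance, and then stays at $20$. For $a\le1$ there is no first-order loss.

In (d) one may take $n=\lceil n_*\rceil$ and $L=\lceil K\sqrt{n/m}\rceil=o(K)$.

**Corollary 1 (Newton rounds).** *Fix a member of $\mathcal M$ and let Assumption 3 hold. Suppose that $\widehat\theta_N$ is an interior zero of the full-sample score with probability tending to one. Suppose also that, on a fixed ball around $\theta_0$, the Hessian of the average log-likelihood has inverse and Lipschitz constant of order $O_p(1)$. Then $q$ full-sample Newton steps from $\widetilde\theta$ are first-order equivalent to $\widehat\theta_N$ whenever $N_{\rm eff}^{2^q}/N\to\infty$. Under random assignment, $q=1$ suffices.*

*Proof.* Under these conditions, $q$ steps from a consistent start at distance $d$ from $\widehat\theta_N$ end at distance $O_p(d^{2^q})$ (Boucher, 2026, Lemma 7). Here $d=O_p(N_{\rm eff}^{-1/2})$. Under random assignment, (8) gives $N_{\rm eff}^2\gtrsim N^{4/3}$. ∎

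In the exponential model, the plain average of equal blocks followed by one Newton step has the sharp frontier $K=o(N^{3/4})$ (Boucher, 2026, Theorem 2). With random assignment and the weights (2), the same messages suffice for every $K\le N^{1-\varepsilon}$.

## 8. Discussion and limitations

*Finite samples.* Convergence under uniform cuts is slow. There $\sum_k1/m_k=O_p((K/m)\log N)$, so for $K\ge m$ inequality (6) makes $1-N_{\rm eff}/N$ at least of order $1/\log N$. For design (d) the proof gives $1-N_{\rm eff}/N=O(Kn/(Lm))$, and no worker holds more than $m$ observations. We report no simulations.

*Homogeneity.* Size must be unrelated to the data distribution. If large and small sites sample different populations, the regression will mistake the difference for bias.

*Fixed order and dimension.* Constants depend on $r$ and $p$. Blocks of polylogarithmic size would require growing $r$, which we do not treat. The lower bound for random cuts concerns rules based on the retained blocks.

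## 9. Conclusion

For plain local MLEs, the barrier at $K=N^{1/2}$ depends on the partition. With equal blocks no model-free rule can pass it. With unequal blocks, (1) determines the optimal rate and decides whether full efficiency is possible, and a weighted average with data-independent weights attains both.

# Appendices

## A. Proofs of the general results

*Proof of Lemma 1.* Write $P_k=P(1/m_k)$. The normal equations of (1) are $\sum_km_k^{1-j}P_k=-\beta_j$, which is the second identity in (3). Multiplying by $\beta_j$ and summing over $j$ gives $\sum_km_kP_k(P_k-1)=-\|\beta\|^2$. Hence
$$\sum_km_kP_k=\sum_km_kP_k^2+\|\beta\|^2=N_{\rm eff},$$
and the other two identities follow. By (3), the objective in (4) equals $1/N_{\rm eff}$ at $w$. For any $w'$ summing to one,
$$1=\sum_k\frac{w_k'}{\sqrt{m_k}}\,\sqrt{m_k}P_k-\sum_j\beta_j\sum_k\frac{w_k'}{m_k^j}.$$
Cauchy–Schwarz shows that the objective at $w'$ is at least $1/N_{\rm eff}$. ∎

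*Proof of Theorem 1.* Put $\pi_i=w_k/m_k$ for observations in block $k$, and $\pi_i=0$ for unused observations. With $R^{(k)}$ the remainder of block $k$, (3) gives
$$\widetilde\theta-\theta_0=\sum_i\pi_i\psi(X_i)-\frac1{N_{\rm eff}}\sum_j\beta_jb_j+\sum_kw_k\big(R^{(k)}-\mathbb ER^{(k)}\big)+\sum_kw_k\rho_{m_k}.$$
By independence, the third term has second moment at most $M\sum_kw_k^2/m_k^2\le M/(m_{\min}N_{\rm eff})$. By Cauchy–Schwarz, the fourth has norm at most $MN_{\rm eff}^{-1/2}(\sum_km_k^{1-2r})^{1/2}$. Both are therefore $o(N_{\rm eff}^{-1/2})$ in $L_2$.

The second term is $O(\|\beta\|/N_{\rm eff})$, and $\|\beta\|^2\le N_{\rm eff}$. The first has covariance $(\sum_i\pi_i^2)\Sigma$, where $\sum_i\pi_i^2=\sum_kw_k^2/m_k\le1/N_{\rm eff}$. This proves (i).

In case (ii), the second term is negligible and $N_{\rm eff}\sum_i\pi_i^2\to1$. Each nonzero $\pi_i$ is repeated at least $m_{\min}$ times, so $\max_i\pi_i^2/\sum_i\pi_i^2\to0$. Lyapunov's theorem applies uniformly over $\mathcal M$.

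In case (iii), $\sum_i\pi_i=1$ and (3) give
$$\sum_{i=1}^N\Big(\pi_i-\frac1N\Big)^2+\frac{\|\beta\|^2}{N_{\rm eff}^2}=\frac1{N_{\rm eff}}-\frac1N=o(1/N).$$
Subtracting the expansion of $\widehat\theta_N$ yields $\mathbb E\|\widetilde\theta-\widehat\theta_N\|^2=o(1/N)$. ∎

*Proof of Theorem 2.* For $h\in\mathbb R^p$, take the product of $p$ models from Theorem 3, using the polynomial $h_lN_{\rm eff}^{-1/2}P$ in coordinate $l$. For large $N$ its norm satisfies
$$|h_l|\big((1+\|\beta\|^2)/N_{\rm eff}\big)^{1/2}\le2|h_l|.$$
Thus every $h$ with $\|h\|_\infty\le h_0:=\min(\eta,1)/2$ is admissible. In case (ii), every bounded set of $h$ is eventually admissible. The product model is correctly specified and belongs to $\mathcal M$ for $M\ge M_0(p,r)$. It has $\Sigma=I$ and $\theta_0=hN_{\rm eff}^{-1/2}$.

By (7) and independence, the uploads are within total variation $pC\sum_km_k^{1-2r}=o(1)$ of independent vectors
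$$Y_k\sim\mathcal N\big(hN_{\rm eff}^{-1/2}P_k,\ I/m_k\big),$$
uniformly in admissible $h$. Let $\tau^2=\sum_km_kP_k^2/N_{\rm eff}\in(0,1]$. The statistic $\tau^{-2}N_{\rm eff}^{-1/2}\sum_km_kP_kY_k$ is sufficient and has law $\mathcal N(h,\tau^{-2}I)$. Up to $o(1)$, any rule can therefore be simulated from one draw of $\mathcal N(h,I)$.

(i) Test $h=h_0e_1$ against $h=-h_0e_1$ by the sign of the first coordinate of $\delta_N$. By the Neyman–Pearson lemma, the average error probability is at least $\Phi(-h_0)-o(1)$, and $\Phi(-h_0)>0.3$. An error implies $\|\delta_N-\theta_0\|\ge h_0N_{\rm eff}^{-1/2}$.

(ii) By Anderson's lemma, the Bayes risk for $\mathcal N(h,I)$ under the prior $\mathcal N(0,s^2I)$ is $\mathbb E\min\{s^2\|Z\|^2/(1+s^2),t\}$. The loss is bounded, so restricting the prior to a large cube changes this risk arbitrarily little. Let $N$, then the cube, then $s$ tend to infinity.

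(iii) If $\delta_N$ is efficient, then $\sqrt N(\delta_N-\theta_0)\Rightarrow\mathcal N(0,I)$ under both hypotheses in (i). The sign test then has error $\Phi(-h_0\sqrt{N/N_{\rm eff}})+o(1)$. Comparison with the bound in (i) gives $\limsup N/N_{\rm eff}\le1$. Also $N_{\rm eff}\le N$ by (6). ∎

## B. Proofs for the prescribed-bias model

Let $J=4r+1$, and let $\mathrm{He}_l$ be the probabilists' Hermite polynomials. We use the following consequence of Petrov (1975, Chapter VI, Theorem 1).

**Edgeworth expansion.** Let $\xi$ have mean zero, variance one and $\mathbb E|\xi|^{2J+2}\le B$. Suppose that $|\mathbb Ee^{i\zeta\xi}|\le1-1/B$ for $|\zeta|\ge1/(12\mathbb E|\xi|^3)$. Then the distribution function of $\sqrt n\,\bar\xi_n$ differs from its Edgeworth series through order $n^{-(2J-1)/2}$ by at most $C(J,B)n^{-J}$.

The next lemma is the Cornish–Fisher normalization in the form we need.

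**Lemma 2 (Normalizing polynomial).** *There is a polynomial $G(y,u;\kappa)$ in $y$, $u$ and $\kappa=(\kappa_3,\dots,\kappa_{2J+1})$, of degree at most $J$ in $u$, of the form*
$$G=y-\sum_{l=2}^{2J}\frac{\kappa_{l+1}}{(l+1)!}\,u^{l/2}\,\mathrm{He}_l(y/\sqrt u)+\text{terms of degree at least two in }\kappa.\tag{11}$$
*The polynomial $G(y,0;\kappa)-y$ is divisible by $y^2$. If $\xi$ is as above, with cumulants $\kappa$, then for $|y|\le2n^{-1/2}\log n$,*
$$\big|\mathbb P(\bar\xi_n\le y)-\Phi\big(\sqrt n\,G(y,1/n;\kappa)\big)\big|\le C'(J,B)\,n^{1-J}.\tag{12}$$

*Proof.* With $u=1/n$, the formal Edgeworth series is the value at $t=1$ of
$$F_t=\exp(t\mathcal D)\,\Phi(y/\sqrt u),\qquad \mathcal D=\sum_{j=3}^{2J+1}\frac{\kappa_j}{j!}u^{j-1}(-\partial_y)^j.$$
We read it as a power series in $\sqrt u$ at fixed $z=y/\sqrt u$. It is the unique such solution of $\partial_tF=\mathcal DF$ with $F_0=\Phi(z)$.

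Substitute $F=\Phi(g/\sqrt u)$. Since $u\,\partial_y\{\phi(g/\sqrt u)A\}=\phi(g/\sqrt u)(u\partial_y-gg_y)A$ for any $A$, it suffices to solve
$$\partial_tg=\sum_{j=3}^{2J+1}\frac{(-1)^j\kappa_j}{j!}\,(u\partial_y-gg_y)^{j-1}g_y,\qquad g|_{t=0}=y.$$
Give $y$ weight one and $u$ weight two, and write $g=y+\sum_{l\ge2}g_l$ with $g_l$ homogeneous of weight $l$. The operator $u\partial_y-gg_y$ raises weight by at least one and is applied at least twice. The weight-$l$ part of the right side therefore involves only $g_2,\dots,g_{l-1}$. Integration in $t$ determines the $g_l$ recursively as polynomials in $(y,u,t,\kappa)$ that vanish at $\kappa=0$.

The terms linear in $\kappa$ arise by putting $g=y$ on the right, and
$$(u\partial_y-y)^l1=(-1)^lu^{l/2}\mathrm{He}_l(y/\sqrt u).$$
Set $G=y+\sum_{l=2}^{2J}g_l$ at $t=1$. This proves the algebraic claims.

By homogeneity, $G/\sqrt u=z+\sum_{l=2}^{2J}u^{(l-1)/2}g_l(z,1)$. The Taylor expansion of $\Phi(G/\sqrt u)$ in $\sqrt u$ agrees with the Edgeworth series through order $2J-1$. Its remainder is at most $Cu^J(1+|z|)^C$. For $|z|\le2\log n$ this gives (12). ∎

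*Proof of Theorem 3.* Constants below depend only on $r$, and $\eta\le1/2$ is decreased finitely many times.

*Step 1: choosing the cumulants.* Set $\kappa_4=\kappa_6=\dots=\kappa_{2J}=0$. Consider the map
$$(\mu,\kappa_3,\kappa_5,\dots,\kappa_{2J+1})\longmapsto G(\mu,\cdot\,;\kappa)$$
from $\mathbb R^{J+1}$ to polynomials in $u$ of degree at most $J$. It sends $(\mu,0)$ to the constant $\mu$. By (11), its partial derivatives there are $1$ and
$$-u^i\,\mathrm{He}_{2i}(\mu/\sqrt u)/(2i+1)!,\qquad i=1,\dots,J.$$
The latter has degree exactly $i$ in $u$, because $\mathrm{He}_{2i}(0)\ne0$. The derivative is thus invertible.

The map is also injective on the compact segment $[-2,2]\times\{0\}$, so it is a diffeomorphism on a neighbourhood of that segment. For $|\theta|\le1$ and $\|b\|\le\eta$ we obtain $\mu(\theta)$ and $\kappa(\theta)$, jointly smooth in $(\theta,b)$, such that
$$G\big(\mu(\theta),u;\kappa(\theta)\big)=\theta-b(u)\qquad\text{for all }u.\tag{13}$$
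At $b=0$ they are $\mu(\theta)=\theta$ and $\kappa=0$. At $u=0$, (13) reads $\mu\{1+O(\|\kappa\||\mu|)\}=\theta-\theta_0$. For small $\eta$ this gives $\mu(\theta_0)=0$ and $\mu'(\theta_0)=1$.

*Step 2: an estimating function.* Let $X\sim\mathcal N(0,1)$. The functions $jx^{j-1}\phi(x)$, $1\le j\le2J+1$, are linearly independent. Hence there are smooth compactly supported $\chi_1,\dots,\chi_{2J+1}$ with $\mathbb E[jX^{j-1}\chi_i(X)]=\delta_{ij}$.

The map from $c$ to the first $2J+1$ moments of $X+\sum_ic_i\chi_i(X)$ has identity Jacobian at $c=0$. By the inverse function theorem there is $c(\theta)$, smooth in $(\theta,b)$ and zero at $b=0$, such that
$$\xi_\theta=X+\sum_ic_i(\theta)\chi_i(X)$$
has mean zero, variance one and cumulants $\kappa(\theta)$ of orders $3$ to $2J+1$.

For small $\eta$, the map $x\mapsto x+\sum_ic_i\chi_i(x)$ is a diffeomorphism equal to the identity outside a fixed compact set. The density of $\xi_\theta$ is therefore smooth in its argument and in $c$, equals $\phi$ outside that set, and is $O(\eta)$-close to $\phi$ in $L_1$. In particular Lemma 2 applies with a single $B$. Define
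$$s(x,\theta)=x+\sum_ic_i(\theta)\chi_i(x)-\mu(\theta).$$
At $b=0$ this is $x-\theta$. For small $\eta$ we thus have $-2\le\partial_\theta s\le-1/2$ and $|\partial_\theta^2s|\le1$ everywhere. Since $\mathbb Es(X,\theta)=-\mu(\theta)$,
$$\mathbb Es(X,\theta_0)=0,\qquad \operatorname{Var}s(X,\theta_0)=1,\qquad \mathbb E\,\partial_\theta s(X,\theta_0)=-1.\tag{14}$$

*Step 3: turning it into a score.* Put $T(x)=(x,\chi_1(x),\dots,\chi_{2J+1}(x))$ and $v(\theta)=(1,c(\theta))$, so that $s=v\cdot T-\mu$. Let $\mathbb E_\omega$ refer to the density $\phi(x)\exp\{\omega\cdot T(x)-\Lambda(\omega)\}$, where $\Lambda$ is the log-normalizer. Solve
$$\omega'(\theta)=\lambda\,v(\theta),\qquad \lambda=-\frac{\mathbb E_\omega\partial_\theta s(X,\theta)}{\operatorname{Var}_\omega s(X,\theta)},\qquad \omega(\theta_0)=0.$$
At $b=0$ the solution is $\omega=(\theta,0,\dots,0)$, with $\lambda=1$. By smooth dependence on parameters and initial conditions, for small $\eta$ a smooth solution exists on $[-1,1]$ with $\lambda>0$.

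Let $f_b(\cdot;\theta)$ be the density with natural parameter $\omega(\theta)$. Then $f_b(\cdot;\theta_0)=\phi$, and
$$\frac{d}{d\theta}\mathbb E_{\omega(\theta)}s(X,\theta)=\mathbb E_\omega\partial_\theta s+\lambda\operatorname{Var}_\omega s=0.$$
By (14), $\mathbb E_{\omega(\theta)}s(X,\theta)=0$ for all $\theta$. Consequently
$$\partial_\theta\log f_b(x;\theta)=\lambda\,v\cdot(T(x)-\mathbb E_\omega T)=\lambda(\theta)\,s(x,\theta).$$
Again by (14), $\lambda(\theta_0)=1$ and the Fisher information at $\theta_0$ is one.

*Step 4: the law of the MLE.* It suffices to treat large $n$. The function $S_n(\theta)=n^{-1}\sum_is(X_i,\theta)$ is strictly decreasing and has the sign of the score. The MLE is therefore unique, and for $|\theta|<1$,
$$F_n(\theta):=\mathbb P(\widehat\theta_n\le\theta)=\mathbb P\big(S_n(\theta)\le0\big)=\mathbb P\big(\bar\xi_{\theta,n}\le\mu(\theta)\big).$$
Let $D(\theta)=F_n(\theta)-\Phi(\sqrt n(\theta-b(1/n)))$ and $I_n=\{\theta:|\theta-\theta_0|\le n^{-1/2}\log n\}$. On $I_n$ we have $|\mu|\le2n^{-1/2}\log n$, so (12) and (13) give $|D|\le Cn^{-4r}$. Evaluating at the endpoints shows that both laws put mass at most $Cn^{-4r}$ outside $I_n$. By monotonicity,
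$$\sup_{\mathbb R}|D|\le Cn^{-4r}.\tag{15}$$

Let $p_\theta$ be the density of $s(X,\theta)$. By Step 2, its first two $\theta$-derivatives are bounded in $L_1$. Differentiating
$$F_n(\theta)=\int\mathbf 1\Big\{\sum_iy_i\le0\Big\}\prod_ip_\theta(y_i)\,dy$$
twice gives $|D''|\le Cn^2$ on $I_n$. Taylor's formula with a step of length $\ell=n^{-2r-1}$ inside $I_n$ now yields
$$\sup_{I_n}|D'|\le\frac{2\sup|D|}{\ell}+\frac\ell2\sup_{I_n}|D''|\le Cn^{1-2r}.$$
Integrating over $I_n$ and adding the tails proves (7).

*Step 5: the assumptions.* We have $\mathbb E\widehat\theta_n-b(1/n)=-\int D$. Outside $[-1,1]$, $|D|$ is a Gaussian tail with exponentially small integral. Thus (15) gives Assumption 2, with the coefficients of $b$.

Take $\psi=s(\cdot,\theta_0)$ and write $S=S_n(\theta_0)$. If $|S|<1/4$, the MLE is an interior zero of $S_n$ within $2|S|$ of $\theta_0$. Taylor's formula then gives
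$$|R_n|\le2\,|1+S_n'(\theta_0)|\,|S|+CS^2.$$
If $|S|\ge1/4$, then $|R_n|\le2+|S|\le36S^2$. By (14), both $S$ and $1+S_n'(\theta_0)$ are means of centered i.i.d. variables with uniformly bounded fourth moments. Hence $\mathbb ER_n^2\le Cn^{-2}$, and Assumption 1 holds. ∎

## C. Proofs for the particular partitions

*Proof of Theorem 4(a).* In (4) the second sum equals $\sum_jm^{-2j}$ for all admissible weights. The first sum has minimum $1/N$. ∎

*Proof of (b).* Let $z_k=(m_k-m)/\sqrt m$. Since $m\gg N^{1/(2r)}$, Bernstein's inequality gives $\max_k|m_k/m-1|\to0$ in probability, and Assumption 3 follows. The same inequality bounds all moments of $z_k$ uniformly.

The pair $(z_1,z_2)$ converges in law to two independent standard normal variables. By exchangeability and Chebyshev's inequality, each empirical moment $K^{-1}\sum_kz_k^i$ converges in probability to the corresponding normal moment. Put $\zeta_k=\sqrt m(1-m/m_k)=z_km/m_k$. Then $K^{-1}\sum_k(m_k/m)\zeta_k^i$ has the same limit.

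Write a candidate polynomial in (1) as
$$Q(u)=\sum_{i<r}\alpha_iu^i=\sum_{i<r}d_i(1-mu)^i,\qquad \alpha_0=\sum_id_i=1.$$
Then $Q(1/m_k)=\sum_id_im^{-i/2}\zeta_k^i$. The normal moment matrix is positive definite. With probability tending to one, simultaneously for all $Q$,
$$\sum_km_kQ(1/m_k)^2\asymp N\sum_id_i^2m^{-i}.$$
The two sets of coefficients are related by
$$\alpha_i=(-m)^i\sum_{l\ge i}\binom lid_l,\qquad d_i=(-1)^i\sum_{l\ge i}\binom li\alpha_lm^{-l}.$$
Hence $\sum_{i\ge0}\alpha_i^2\asymp\sum_id_i^2m^{2i}$, and
$$1+N_{\rm eff}\asymp\min_{\sum_id_i=1}\sum_id_i^2\big(Nm^{-i}+m^{2i}\big)\asymp\min_{0\le i<r}\big(Nm^{-i}+m^{2i}\big).$$
Finally, $Nm^{-i}+m^{2i}\ge(Nm^{-i})^{2/3}(m^{2i})^{1/3}=N^{2/3}$. ∎

*Proof of (c).* Let $x_k=m_k/m$, and let $\sum'$ run over retained blocks. With $Q_\gamma(u)=1+\sum_{i=1}^{r-1}\gamma_iu^i$, rescaling (1) gives
$$\frac{N_{\rm eff}}N=\min_\gamma\Big\{\frac1K{\sum_k}'x_kQ_\gamma(1/x_k)^2+\sum_i\gamma_i^2\frac{m^{2i}}N\Big\}.\tag{16}$$
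Almost surely, $x_k/V_k\to1$ uniformly over retained blocks. For each $\epsilon>0$, all blocks with $V_k\ge\epsilon$ are eventually retained. The strong law therefore gives
$$K^{-1}{\sum_k}'x_k^{1-i}\to\mathbb EV^{1-i}\tag{17}$$
whenever the limit is finite. It also gives the analogue of (17) restricted to $V_k\in[\epsilon,1/\epsilon]$, for every $i$.

The expectation $\mathbb E[VQ(1/V)^2]$ is finite exactly when $\mathbb EV^{1-2\deg Q}<\infty$. On such polynomials it is a positive definite quadratic form, because $V$ has a continuous law. So $e_j$ is attained and positive. Inserting its minimizer in (16), and using $m^{2j}=o(N)$, gives $\limsup N_{\rm eff}/N\le e_j$.

For the reverse bound, restrict the first term of (16) to $V_k\in[\epsilon,1/\epsilon]$. For small $\epsilon$ this is a quadratic form in $(1,\gamma)$ with a positive definite limit. The minimizers of (16) are therefore bounded. Along any subsequence on which they converge, the limit $\gamma$ has $\gamma_i=0$ for $i>j$, since $m^{2i}/N\to\infty$. Along that subsequence the first term has lower limit at least
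$$\mathbb E\big[VQ_\gamma(1/V)^2;\ \epsilon\le V\le1/\epsilon\big].$$
As $\epsilon\downarrow0$ this increases to a value at least $e_j$. Thus the first term alone tends to $e_j$ and the penalty tends to zero. This proves (9) and $\|\beta\|^2=o(N_{\rm eff})$.

Without the window condition, the same argument gives $\liminf N_{\rm eff}/N\ge e_{r-1}$. If $\mathbb E(1/V)=\infty$, only $Q=1$ has a finite value, so $e_{r-1}=1$. If $K=o(N^{1/2})$, then (9) applies with $j=0$ and $e_0=1$. If neither condition holds, apply (6) to the retained blocks. By (17),
$$1-\frac{N_{\rm eff}}N\ge(1+o(1))\,\frac{K/m}{1+(K/m)\,\mathbb E(1/V)},$$
which does not tend to zero.

For Gamma $V$, the admissible degrees are those up to $l=\min(j,j_a)$. The minimum is unchanged by rescaling the argument of $Q$. Moreover $A(y)=y^lQ(1/y)$ ranges over all monic polynomials of degree $l$. Hence
$$e_j=\frac1{\Gamma(a+1)}\min_A\int_0^\infty A(y)^2\,y^{a-2l}e^{-y}\,dy.$$
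The minimizer is the monic Laguerre polynomial with parameter $a-2l>-1$, whose squared norm is $l!\,\Gamma(a-l+1)$. This gives (10). ∎

*Proof of (d).* Here $N=Km(1+O(n/m))$. Take the Lagrange weights that extrapolate polynomials of degree less than $r$ to zero from the nodes $1/m,1/n,\dots,1/((r-1)n)$. The weight at $1/m$ is $\prod_{i=1}^{r-1}(1-in/m)^{-1}=1+O(n/m)$, and the others are $O(n/m)$.

Spread each weight equally over the blocks of the corresponding size. The second sum in (4) then vanishes, so
$$\frac N{N_{\rm eff}}\le1+O\Big(\frac nm+\frac{Kn}{Lm}\Big).$$
This proves sufficiency. For necessity, (6) with $K\ge m$ and $N\le2Km$ gives
$$1-\frac{N_{\rm eff}}N\ge\frac{K/m}{2(2K/m+rL/n)}=\frac1{4+2rLm/(Kn)}.$$
The right side tends to zero only if $Lm/(Kn)\to\infty$. ∎
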